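# Exact Convergence with a Finite Privacy Budget in Networked Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a network without a trusted curator can reach the exact minimizer of a nonsmooth convex objective on a finite privacy budget. Privacy is record-level and holds against an observer of all messages. The minimizer is assumed sharp, the condition under which a curator can release it. We give an $(\epsilon,\delta)$-private protocol that outputs the exact minimizer after finitely many rounds for all generalized linear losses and all semialgebraic losses. For arbitrary convex losses we prove that this is impossible, even with two clients in the plane, for every number of records and every finite $\epsilon$, unless $\delta$ is at least of the order of the inverse sample size. The proof uses the multidimensional Szemerédi theorem. The unavoidable error is nevertheless doubly exponentially small in a power of the sample size. Under zero-concentrated privacy it is at least singly exponential, even for the simplest losses.

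**Keywords:** Federated Learning, Differential Privacy, Nonsmooth Objective Functions, Exact Convergence, Lower Bounds.

## 1. Introduction

In networked federated learning, clients train a common model by exchanging messages with their neighbors. One would like the model to converge to the true minimizer, and the entire exchange to reveal little about any one record.

The second requirement is usually expressed through $(\epsilon,\delta)$-differential privacy (DP) [2], zero-concentrated privacy (zCDP) [3], or Rényi privacy [4]. Gauthier, Gratton, Venkategowda and Werner [1] pursue both requirements for nonsmooth objectives, using zCDP and noise of decreasing variance. Their total budget grows geometrically with the horizon, so it gives no finite guarantee for the infinite run. This leaves open whether any protocol meets both requirements.

Earlier work falls into two groups. The first concerns networks. It gives private methods with a residual error [5, 8], impossibility results for smooth problems [6], and exact convergence under a restricted adjacency in which neighboring objectives behave alike near the optimum [7]. The second assumes a trusted curator. A curator can exactly release any output that is stable under changes of many records [9], can recover subspaces exactly [11, 12], and can exploit growth conditions [10]. These methods need the pooled data. In a network, the minimizer may be an intersection of nonsmooth pieces held by different clients, none of whom can recognize it.

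This paper settles the question for networks. The table gives the smallest attainable error on sharp problems with $M$ records per client, where $M$ is large, $\delta=M^{-2}$, and the other parameters are fixed.

| Setting | Smallest error |
|---|---|
| Curator, $(\epsilon,\delta)$-DP | $0$ [9] |
| Network, $(\epsilon,\delta)$-DP, generalized linear or semialgebraic losses | $0$ (Theorems I, II) |
| Network, $(\epsilon,\delta)$-DP, arbitrary convex losses, dimension at least 2 | positive (Theorem III), at most $\exp(-\exp(\Omega(M^{1/3})))$ (Theorem IV) |
| Network, zCDP | at least $\exp(-O(M^2))$ (Theorem V) |

The central result is Theorem III. Two parties and a curator are known to differ by a $\sqrt M$ error in high-dimensional counting problems [14]. Here the gap occurs in the plane and no amount of data closes it. To our knowledge, Theorems II–IV are new.

Several ingredients are borrowed. One step of our subspace release is a rank-penalized exponential mechanism, as in Moran and Yan [12]; see also [11, 13]. Its iteration is analyzed as in private set cover [15]. The lower bound uses frontier arguments from secure computation [16] and the Ramsey approach to the interior point problem [17]. Theorem IV uses stable query release [19] and counts scales in the spirit of quantitative stratification [20].

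Section 2 presents the model and the algorithm. Sections 3 and 4 analyze privacy and convergence, and the longer proofs are in the appendices.

*Mathematical notations:* $\|\cdot\|$ is the Euclidean norm of a vector or the total variation norm of a measure, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$. We write $B(z,r)$ for a closed ball and $[N]=\{1,\dots,N\}$. The directional derivative of $f$ is $f'(w;v)$, and its *kink* is $\Delta f(w;v)=f'(w;v)+f'(w;-v)$. Auxiliary symbols are local to each proof.

## 2. Exact Private Networked Federated Learning

### 2.1. Distributed Empirical Risk Minimization

There are $K\ge2$ clients on a connected graph. Client $k$ holds $M$ records, which we identify with their losses $f_{k,j}:\mathbb R^d\to\mathbb R$. Given a public convex regularizer $R:\mathbb R^d\to\mathbb R$, the objective is
$$F=\frac1K\sum_{k=1}^KF_k+R,\qquad F_k=\frac1M\sum_{j=1}^Mf_{k,j}.$$

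**Assumption 1.** *Every loss is convex and 1-Lipschitz.*

A protocol is a finite or infinite sequence of messages in a fixed speaking order. Each message depends on the sender's data, the sender's coins and the earlier messages. Different clients have independent coins. The estimate $\hat w_t$ is a function of the first $t$ messages. We let every client see all messages. This only strengthens the lower bounds, and our algorithms achieve it by flooding.

The protocol is $(\epsilon,\delta)$-DP if the laws $P,P'$ of the whole transcript satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for all events $S$, whenever the data sets differ in one record. It is $\rho$-zCDP if their Rényi divergence of each order $a>1$ is at most $\rho a$.

We use the standard *rectangle property*. On finitely many inputs, the density of a finite transcript is a product with one factor per client. Each factor depends only on the transcript and that client's input, and changes only when that client speaks.

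### 2.2. Sharp Minimizers and Tame Losses

**Assumption 2.** *For a known $\lambda\in(0,1]$, the objective is $\lambda$-sharp: $F(w)\ge F(w^*)+\lambda\|w-w^*\|$ for all $w$.*

An example is least absolute deviation regression with a well-spread design and a small fraction of corrupted responses.

Sharpness is the natural hypothesis, because a private algorithm cannot be reliably exact on two neighboring data sets with different minimizers. Replacing $s$ records changes derivatives in unit directions by at most $2s/(KM)$, so a sharp minimizer does not move if $2s<\lambda KM$. Conversely, let $R=0$ and suppose $F'(w^*;v)<s/(KM)$ for a unit vector $v$. Replacing the $s$ losses with the largest derivative along $v$ by $-\langle v,w\rangle$ moves the minimizer.

A *tangent direction* of a set $Z$ at $w$ is a limit of $(w_n-w)/\|w_n-w\|$ with $w_n\in Z\setminus\{w\}$ and $w_n\to w$.

**Definition I.** *A convex function $f$ is $(m,r)$-tame if there are $m$ polynomials of degree at most $r$ with the following property. For each $w$, let $Z_f(w)$ be the common zero set of those that vanish at $w$, or $\mathbb R^d$ if none does. Then $\Delta f(w;v)\le\lambda/2$ for every tangent direction $v$ of $Z_f(w)$ at $w$.*

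The absolute, hinge and quantile losses are $(1,1)$-tame, and the elastic net regularizer is $(d,1)$-tame. Every generalized linear loss $\phi(x^{\mathsf T}w)$, with $\|x\|\le1$ and $\phi$ convex and 1-Lipschitz, is $(\lceil4/\lambda\rceil,1)$-tame. Indeed, $\phi'$ has at most $4/\lambda$ jumps larger than $\lambda/2$. This covers all losses when $d=1$. The next lemma covers, for instance, sums of norms and maximum eigenvalues.

**Lemma I.** *Let $f(w;x)$ be semialgebraic in $(w,x)$ and convex in $w$. There is an $r$ such that every $f(\cdot;x)$ is $(d,r)$-tame.*

*Proof.* See Appendix A.

**Assumption 3.** *Every loss is $(m,r)$-tame and comes with its polynomials, where $m,r\ge1$. The regularizer is $(m_0,r)$-tame.*

### 2.3. Privacy Preservation

Let $D=\binom{d+r}{r}$, and let $\nu(w)\in\mathbb R^D$ list the monomials of degree at most $r$. We identify a polynomial $g$ with its coefficient vector, so that $g(w)=0$ exactly when $\nu(w)\in g^\perp$.

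Each client releases subspaces $V_1,V_2,\dots$ of $\mathbb R^D$. The *shadow* $S_t(g)$ is the sum of those among $V_1,\dots,V_t$ that lie in $g^\perp$. At step $t$, a subspace $V$ *hits* a record if one of the record's polynomials satisfies $V\subseteq g^\perp$ and $V\not\subseteq S_{t-1}(g)$. Each hit by a released subspace enlarges a shadow, so a record receives at most $mD$ such hits.

Let $\mathcal V$ consist of all intersections of the client's subspaces $g^\perp$, including $\mathbb R^D$. Then $|\mathcal V|\le(mM+1)^D$. For $\epsilon,\delta,\beta\in(0,1]$, set
$$T=mDM+1,\quad \epsilon_0=\frac{\epsilon}{20(mD+\ln(8/\delta))},\quad \gamma=\frac{\epsilon\delta\beta}{8KT},\quad \theta=1+\frac1{\epsilon_0}\ln\frac{(mM+1)^D}{\gamma}.$$

**Algorithm 1.**

1. *Release.* For $t=1,\dots,T$, each client draws $V_t\in\mathcal V$ with probability proportional to $e^{\epsilon_0s_t(V)}$, where
$$s_t(V)=\#\{\text{its records hit by }V\}-\theta\operatorname{codim}V.$$
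It then broadcasts $V_1,\dots,V_T$.
2. *List.* Let $\mathcal S$ consist of all sums of at most $D$ released subspaces, together with the subspaces $g^\perp$ of the regularizer. Let $\mathcal L$ be the set of isolated points of the sets $\{w:\nu(w)\in U\}$, where $U$ ranges over intersections of members of $\mathcal S$. If $\mathcal L$ is empty, output $0$. Otherwise put $Q=\lceil2(d+1)(\ln|\mathcal L|+1)\rceil$ and $\sigma^2=72Q\ln(2/\delta)/(\epsilon M)^2$.
3. *Select.* Repeat the following while $|\mathcal L|>1$.
   - Let $z$ be a centerpoint of $\mathcal L$ if $|\mathcal L|>2(d+1)$, and the midpoint of two members otherwise.
   - Each client broadcasts the mean of one subgradient per record at $z$, plus $\mathcal N(0,\sigma^2I)$ noise.
   - Let $\hat g$ be the average of these messages plus a subgradient of $R$ at $z$. Delete every $w\ne z$ with $\langle\hat g,z-w\rangle\le0$.

   Output the remaining point, or $0$ if none remains.

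A centerpoint is a point such that every closed halfspace containing it holds at least $|\mathcal L|/(d+1)$ members. It exists by Rado's theorem. A centerpoint step therefore deletes at least a fraction $1/(2(d+1))$ of the list, and a midpoint step deletes at least one member. Hence there are at most $Q$ selection steps.

## 3. Privacy Analysis

**Lemma II.** *The release step is $(\epsilon/2,\delta/2)$-DP.*

*Proof.* See Appendix B.

**Theorem I.** *Under Assumptions 1 and 3, Algorithm 1 is $(\epsilon,\delta)$-DP, whether or not the objective is sharp.*

*Proof.* Each selection message has sensitivity $2/M$. By [3], the selection is $\rho$-zCDP with $\rho=2Q/(M\sigma)^2=\epsilon^2/(36\ln(2/\delta))$. It is thus $(\rho+2\sqrt{\rho\ln(2/\delta)},\delta/2)$-DP, and the first parameter is at most $\epsilon/2$. Compose with Lemma II. ∎

## 4. Convergence Analysis

### 4.1. Exact Convergence for Tame Losses

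**Theorem II.** *Let $\Lambda=\ln\big(KMmD(m_0+2)/(\epsilon\delta\beta)\big)$. There is an absolute constant $C$ such that, under Assumptions 1–3 and*
$$\lambda M\ge C\,mD^3\Lambda^2/\epsilon,$$
*Algorithm 1 outputs exactly $w^*$ with probability at least $1-\beta$. It uses $O(dD^2\Lambda)$ rounds of broadcasts.*

No bound on $\|w^*\|$ or on the precision of the data is needed. For least absolute deviation with an elastic net penalty, the condition is $\lambda M\ge\tilde O(d^3/\epsilon)$.

*Proof.* Each draw has score within $\theta$ of the maximum, except with probability $|\mathcal V|e^{-\epsilon_0\theta}\le\gamma$. Assume this holds for all $KT$ draws, which fails with probability at most $\beta/8$.

Fix a client. Since $T>mDM$, some released subspace hits no record and so has score at most $0$. At that step all scores are at most $\theta$. Scores never increase, so the same holds after the last release.

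Call a record *missed* if one of its polynomials has $g(w^*)=0$ and $\nu(w^*)\notin S_T(g)$. The intersection of all the client's subspaces $g^\perp$ containing $\nu(w^*)$ hits every missed record, and its codimension is at most $D-1$. So at most $\theta D$ records are missed. As $\theta D=O(mD^3\Lambda^2/\epsilon)$, this is less than $\lambda M/2$ for large $C$.

Let $U$ be the intersection of all members of $\mathcal S$ containing $\nu(w^*)$, and let $Z=\{w:\nu(w)\in U\}$. Every shadow belongs to $\mathcal S$. Hence $Z\subseteq Z_f(w^*)$ for every record $f$ that is not missed, and also for $f=R$. If $Z$ had a tangent direction $v$ at $w^*$, we would get
$$2\lambda\le\Delta F(w^*;v)\le\frac\lambda2+\frac\lambda2+\frac{2\theta D}{M}<2\lambda.$$
Thus $w^*$ is isolated in $Z$, and $w^*\in\mathcal L$.

A real algebraic set in $\mathbb R^d$ defined by polynomials of degree at most $r$ has at most $r(2r-1)^{d-1}$ components [22]. Also $|\mathcal S|\le(KT+1)^D+m_0$, and every intersection needs at most $D$ members. So $\ln|\mathcal L|=O(D^2\Lambda)$ and $Q=O(dD^2\Lambda)$.

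Every subgradient $g$ of $F$ at $z$ satisfies $\langle g,z-w^*\rangle\ge\lambda\|z-w^*\|$. A selection step therefore deletes $w^*$ with probability at most $\exp(-K\lambda^2/(2\sigma^2))$. For large $C$ this is at most $\beta/(2Q)$. ∎

### 4.2. Impossibility for Arbitrary Losses

The obstruction appears in a game between two players. A point $(X,Y)$ is uniform on $[N]^2$, and $q,q'$ are positive integers.

- Alice receives $(0,Y)$ if $\sigma=0$, and $(1,qY-X)$ if $\sigma=1$.
- Bob receives $(0,X)$ if $\sigma'=0$, and $(1,q'X-Y)$ if $\sigma'=1$.

Each player thus holds a line through the point, tilted slightly according to a private bit. Let $\mathbb P_{\sigma\sigma'}$ be the joint law of the point and the transcript. The next lemma says that locating the point reveals the tilt, however small the tilt is.

**Lemma III.** *Let $\kappa=1/500$, let $q,q'\ge1/\kappa$, and let $N\ge N_0(q,q')$. Suppose that $X$ can be guessed from the transcript of a finite protocol with $\mathbb P_{00}$-probability at least $1/2$. Then*
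$$\max\{\mathrm{TV}(\mathbb P_{00},\mathbb P_{10}),\ \mathrm{TV}(\mathbb P_{00},\mathbb P_{01})\}>\kappa.$$

*Proof.* See Appendix C.

**Theorem III.** *Let $d\ge2$, $K\ge2$, $M\ge1$, $\epsilon<\infty$ and $\delta\le1/(16000KM)$. There is an $\alpha>0$ with the following property. For every $(\epsilon,\delta)$-DP protocol, some data set satisfying Assumptions 1 and 2, with $R=0$, $\lambda=1/6$ and $\|w^*\|\le1$, has*
$$\liminf_{t\to\infty}\Pr\big[\|\hat w_t-w^*\|\le\alpha\big]\le\tfrac12 .$$

*Proof.* See Appendix D.

The theorem places no limit on rounds, message sizes or computation. By Theorem II, it fails for $d=1$. For $d=2$ the hard losses are piecewise linear, so some dependence on $m$ in Theorem II is unavoidable.

### 4.3. Privacy Accuracy Trade-off

The error floor of Theorem III is very small.

**Theorem IV.** *Fix $d,K,\lambda$ and let $R=0$. There is a constant $C$ such that, whenever $J\ge2$, $\epsilon,\delta\in(0,1]$ and*
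$$\epsilon M\ge C\ln^3(J/\delta),$$
*some protocol is $(\epsilon,\delta)$-DP under Assumption 1 and has the following accuracy. Under Assumption 2 with $\|w^*\|\le1$, its error is at most $2^{-J}$ with probability at least $0.9$.*

*Proof.* See Appendix E.

The last result shows that Theorems II and IV depend on the privacy notion, and that the hypothesis of Theorem II is necessary up to logarithms and the factor $mD^3$.

**Theorem V.** *Let $R=0$ and $s=\lceil\lambda M\rceil$. For $a\in B(0,1)$, give each client $s$ copies of the tame loss $\|w-a\|$ and $M-s$ zero losses.*

1. *If a $\rho$-zCDP protocol has, at some time, error at most $\alpha$ with probability at least $1/2$ for all $a$, then $\alpha\ge\frac13\exp(-(2K\rho s^2+2)/d)$.*
2. *Under any finite Rényi guarantee of order at least 1, $\Pr[\hat w_t\to a]>0$ for only countably many $a$.*
3. *If an $(\epsilon,\delta)$-DP protocol has $\Pr[\hat w_t\to a]\ge1/2$ for all $a$, then $s\ge\frac1{2\epsilon}\ln\frac{\epsilon}{2K\delta}$.*

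*Proof.* See Appendix F.

## 5. Conclusions and Future Directions

Exact convergence on a finite budget is possible in a network for sharp problems with generalized linear or semialgebraic losses. It requires approximate privacy, so no noise schedule achieves it under zCDP. For arbitrary convex losses a curator can be exact and a network cannot.

Two questions remain. The floor in Theorem III comes from Ramsey-type theorems and is far below the upper bound in Theorem IV. Our protocols also use exact real arithmetic and time exponential in the dimension, and efficient versions would be of interest.

## Appendix A. Proof of Lemma I

We use two standard facts [21]. First-order definitions preserve bounded semialgebraic complexity. A semialgebraic set of dimension at most $j\ge1$ is, outside a subset of dimension less than $j$, locally a $C^1$ manifold on which a given semialgebraic function is $C^1$.

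Fix $x$ and write $f=f(\cdot;x)$. We construct nonnegative polynomials $g_d=0,g_{d-1},\dots,g_0$ with nested zero sets $V_j$ of dimension at most $j$. Let $B_j$ be the set of points of $V_j$ at which $\Delta f>0$ in some tangent direction of $V_j$. The kink vanishes along a manifold on which $f$ is $C^1$, so $\dim B_j<j$.

Each projection of $B_j$ on $j$ coordinates therefore has empty interior. It lies in the zero set of a nonzero polynomial of bounded degree, namely the product of the nonzero polynomials describing it. Let $g_{j-1}$ be $g_j$ plus the sum of the squares of these products. Then $B_j\subseteq V_{j-1}\subseteq V_j$ and $\dim V_{j-1}<j$.

Given $w$, take the least $j$ with $w\in V_j$. For the polynomials $g_0,\dots,g_{d-1}$ we have $Z_f(w)=V_j$. Either $j\ge1$ and $w\notin B_j$, or $V_j$ is finite and has no tangent directions. All degrees are bounded independently of $x$. ∎

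## Appendix B. Proof of Lemma II

Compare a client's data with the same data after one record is removed, marking the latter by a superscript "$-$". Keep the parameters fixed, and fix a common history. Let $Z_t$ and $Z_t^-$ be the normalizing constants. We have $\mathcal V^-\subseteq\mathcal V$. On $\mathcal V^-$, the difference $s_t-s_t^-$ is the indicator that the removed record is hit.

For $V\in\mathcal V\setminus\mathcal V^-$, let $\bar V\in\mathcal V^-$ be the intersection of the remaining subspaces $g^\perp$ that contain $V$. Then $\bar V\supsetneq V$, and $\bar V$ hits every remaining record that $V$ hits. Hence $s_t(V)\le s_t^-(\bar V)+1-\theta$, and these new subspaces have total weight at most $\gamma Z_t^-$. Let $\pi_t$ be the probability, under the reduced data, that $V_t$ hits the removed record. Then
$$1\le Z_t/Z_t^-\le1+2\epsilon_0\pi_t+\gamma .$$

Let $H\le mD$ count the hits on the removed record. On sequences drawn from $\mathcal V^-$,
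$$\Pr/\Pr{}^-=e^{\epsilon_0H}\prod_tZ_t^-/Z_t .$$
Other sequences have probability at most $T\gamma\le\delta/8$. Thus $\Pr(S)\le e^{\epsilon/20}\Pr^-(S)+\delta/8$.

For the other direction, $\mathbb E^-\exp(\frac12\sum_t\pi_t-H)\le1$, because $1-(1-1/e)\pi\le e^{-\pi/2}$. So $\sum_t\pi_t\le2(mD+\ln(8/\delta))$, except with $\Pr^-$-probability $\delta/8$. On that event $\prod_tZ_t/Z_t^-\le e^{\epsilon/5+\epsilon/8}$. Thus $\Pr^-(S)\le e^{13\epsilon/40}\Pr(S)+\delta/8$.

Two neighboring data sets share the same reduced data set. Chaining the two inequalities gives $(\epsilon/2,\delta/2)$-DP. ∎

## Appendix C. Proof of Lemma III

Write $\mathbb P=\mathbb P_{00}$ and suppose that both distances are at most $\kappa$. Let $T$ be the length of the protocol. The density of the first $t$ messages $\Pi_t$ is $a_t(\text{Alice's input})\,b_t(\text{Bob's input})$.

Normalize $u_t(y)\propto a_t(0,y)$ and $v_t(x)\propto b_t(0,x)$ to have mean one on $[N]$, using the constant $1$ if a factor vanishes identically. Under $\mathbb P$ and given $\Pi_t$, the variables $X$ and $Y$ are independent with laws $v_t/N$ and $u_t/N$. Put
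$$c=\max(q,q')/\kappa^2,\qquad\eta=\kappa/(24(q+q')).$$

**Step 1: the posteriors concentrate together.** For every stopping time $\tau$ and $L\ge1$, we claim
$$\mathbb P\big(v_\tau(X)\le L,\ u_\tau(Y)>cL\big)\le6\kappa, \tag{1}$$
and likewise with the players exchanged.

Call an outcome *regular* if $N/q<Y\le N-N/q$ and the sum of $v_\tau$ over the residue class of $X$ modulo $q$ is at least $\kappa N/q$. Irregular outcomes have $\mathbb P$-probability at most $2/q+1/N+\kappa\le4\kappa$.

Under $\mathbb P_{10}$, given $\Pi_\tau$ and Alice's input, the point is distributed on her line with weights $v_\tau(x)$. If the line contains a regular point, it has one point for each $x$ in that residue class, so its total weight is at least $\kappa N/q$. At most $N/(cL)$ of its points have $u_\tau(y)>cL$. The regular part of the event in (1) thus has $\mathbb P_{10}$-probability at most $q/(c\kappa)\le\kappa$. Passing to $\mathbb P$ costs another $\kappa$, which proves (1).

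**Step 2: stopping times.** Let $\tau(L)$ be the first $t$ at which $\mathbb P(u_t(Y)>L\mid\Pi_t)$ or $\mathbb P(v_t(X)>L\mid\Pi_t)$ is at least $1/2$. Set $\tau(L)=T$ if there is none. These times are nondecreasing in $L$. Write $\tau=\tau(L)$.

Successful guessing gives $\mathbb P(v_T(X)>L)\ge1/2-L/N$. Splitting according to whether the stopping condition is ever met, we get for $N\ge10L$
$$\mathbb P\big(\max(u_\tau(Y),v_\tau(X))>L\big)\ge\tfrac12\,\mathbb P(v_T(X)>L)\ge\tfrac15. \tag{2}$$

A message changes only one posterior, so at time $\tau$ one of the two conditional probabilities is still below $1/2$. Conditional independence and (1) give $\mathbb P(\min(u_\tau(Y),v_\tau(X))>cL)\le24\kappa$. Applying (1) at level $cL$ then gives $\mathbb P(\max(u_\tau(Y),v_\tau(X))>c^2L)\le36\kappa$.

Define the likelihood ratios
$$Z_t=\frac{a_t(1,qY-X)}{a_t(0,Y)},\qquad Z_t'=\frac{b_t(1,q'X-Y)}{b_t(0,X)}.$$
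Each is below $1/4$ at time $\tau$ with probability at most $4\kappa/3$. Each of $u_\tau(Y),v_\tau(X)$ is below $\kappa$ with probability at most $\kappa$. So the event
$$\mathcal E=\{\kappa\le u_\tau(Y),v_\tau(X)\le c^2L,\ \ Z_\tau,Z'_\tau\ge1/4\}$$
has probability at least $1-41\kappa$.

**Step 3: a grid cannot be split without leakage.** Let $L'>L$ and $\tau'=\tau(L')$. Fix $\Pi_\tau$. For a point $w$, let $P^w_{\sigma\sigma'}$ be the law of the messages from $\tau$ to $\tau'$, with density factors $\tilde a,\tilde b$. Put
$$\ell(w)=\mathrm{TV}(P^w_{00},P^w_{10})+\mathrm{TV}(P^w_{00},P^w_{01}).$$

A *grid* with base $(x_0,y_0)$ and step $h\ge1$ consists of the points $(x_i,y_j)=(x_0+ih,y_0+jh)$ with $0\le i\le q$ and $0\le j\le q'$. Suppose $\ell\le\eta$ on a grid. We claim that, with $P_{00}^{(x_0,y_0)}$-probability at least $1-\kappa/2$, all ratios $\tilde a(0,y_j)/\tilde a(0,y_0)$ and $\tilde b(0,x_i)/\tilde b(0,x_0)$ stay in $[1/2,3/2]$ throughout.

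Stop at the first violation. If Alice caused it, then
$$\tilde b(0,x_0)\le2\tilde b(0,x_q),\qquad \tilde a(0,y_0)\le2\sum_{j<q'}|\tilde a(0,y_{j+1})-\tilde a(0,y_j)|.$$
The points $(x_0,y_j)$ and $(x_q,y_{j+1})$ give Alice the same tilted input $(1,e_j)$. Therefore
$$\tilde b(0,x_0)\,|\tilde a(0,y_{j+1})-\tilde a(0,y_j)|\le\tilde b(0,x_0)\,|\tilde a(0,y_j)-\tilde a(1,e_j)|+2\tilde b(0,x_q)\,|\tilde a(0,y_{j+1})-\tilde a(1,e_j)|.$$
The right side integrates to at most $6\eta$ over stopped transcripts. So Alice causes a violation with probability at most $12q'\eta$. By symmetry Bob does so with probability at most $12q\eta$, and the claim follows.

**Step 4: dense sets contain many grids.** The theorem of Furstenberg and Katznelson [18] states that for each $\mu>0$ there is an $n$ such that every subset of $[n]^2$ of density at least $\mu/2$ contains a grid.

Varnavides' averaging [18] upgrades this as follows. Let $E\subseteq[N]^2$ have density at least $\mu$. For each $g\le\mu N/(8n)$, the mean density of $E$ in the sets $z+g[n]^2$, $z\in[N]^2$, is at least $3\mu/4$. So at least a fraction $\mu/4$ of these sets contain a grid of $E$. Each grid is counted at most $n^3$ times. Hence, for large $N$, the set $E$ contains at least $\chi N^3$ grids, where $\chi=\chi(\mu,q,q')>0$.

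Still fixing $\Pi_\tau$, let $E$ be the set of points $w=(x,y)$ at which $\mathcal E$ holds, $\ell(w)\le\eta$, and
$$P^w_{00}\big(\max(u_{\tau'}(y),v_{\tau'}(x))>L'\big)\ge\kappa.$$
Suppose $E$ contains a grid with base $w$ and step $h$. By Step 3 and the bounds in $\mathcal E$, with $P^w_{00}$-probability at least $\kappa/2$,
$$\max\big(u_{\tau'}(y+h),v_{\tau'}(x+h)\big)>L'':=\kappa L'/(2c^2L).$$
For any one transcript, at most $2N/L''$ values of $h$ satisfy this. So $E$ contains at most $4N^3/(\kappa L'')$ grids.

Take $\mu=\kappa/(c^2L)^2$ and choose $L'$ so that $4/(\kappa L'')<\chi$. This choice depends only on $L,q,q'$. Then $E$ has density below $\mu$, and hence posterior probability at most $\kappa$. Applying (2) at level $L'$ gives
$$\mathbb P(\mathcal E,\ \ell(X,Y)>\eta)\ge\tfrac15-41\kappa-\kappa-\kappa\ge\tfrac1{10}. \tag{3}$$

**Step 5: the leakage accumulates.** Let $\Psi(\tau)=\mathbb E[\sqrt{Z_\tau}+\sqrt{Z'_\tau}]$, which lies in $[0,2]$. The Hellinger affinity of two laws is at most $1-\mathrm{TV}^2/2$. Thus, given $\Pi_\tau$ and the point $w$, the mean of $\sqrt{Z_{\tau'}}$ is at most
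$$\sqrt{Z_\tau}\,\big(1-\mathrm{TV}(P^w_{00},P^w_{10})^2/2\big),$$
and similarly for $Z'$. On the event in (3), one of the two distances exceeds $\eta/2$. Therefore $\Psi(\tau')\le\Psi(\tau)-\eta^2/160$.

Start from $L=1$, iterate $L\mapsto L'$ more than $320/\eta^2$ times, and take $N_0$ large enough for all these steps. Then $\Psi$ becomes negative, a contradiction. ∎

## Appendix D. Proof of Theorem III

It suffices to treat $d=2$. In higher dimension, add $\frac12\|(w_3,\dots,w_d)\|$ to every loss constructed below. Let Alice simulate $\lfloor K/2\rfloor$ clients and Bob the others, and put $n=KM$. We stack $H$ copies of the game at nested scales, with $H$ chosen in Step 4.

**Step 1: directions.** For bit strings $s$ of length at most $H$, we define primitive integer vectors $a_s$, together with box sizes $n_1,\dots,n_H$. Start with $a_\emptyset=(1,0)$. Let $b_s$ always be $a_s$ with its coordinates exchanged.

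For $s$ of length $l-1$, put $a_{s0}=a_s$. By Bézout's identity, choose $a_{s1}$ with $\det(a_s,a_{s1})=1$ and first coordinate at least $\max(1000,2^{l+6}n_1\cdots n_{l-1})$. The slope then increases by at most $1/(2^{l+6}n_1\cdots n_{l-1})$.

For $s,s'$ of length $l-1$, set $q=\det(a_{s1},b_{s'})$ and $q'=\det(a_s,b_{s'1})$. All slopes of the vectors $a_s$ lie in $[0,1/64]$, so $q,q'\ge500$. Partition $\mathbb Z^2$ into tiles
$$\{W_0+Xa_s+Yb_{s'}:(X,Y)\in[N]^2\},\qquad N=N_0(q,q').$$
On a tile, up to additive constants,
$$\det(a_{s1},W)=qY-X,\qquad\det(W,b_{s'1})=q'X-Y,$$
while $\det(a_s,W)$ and $\det(W,b_{s'})$ are nonzero multiples of $Y$ and $X$. So the lines through $W$ with directions $a_{s\sigma}$ and $b_{s'\sigma'}$ are exactly the inputs of the game.

Choose $n_l$ so that, for all $s,s'$, the tiles contained in $[n_l]^2$ cover at least half of it.

**Step 2: losses.** Draw $W_l\in[n_l]^2$ and $\varsigma_l=(\sigma_l,\sigma_l')\in\{0,1\}^2$ uniformly and independently for $l\le H$. Put $w^*=\sum_l\zeta^lW_l$, with $\zeta>0$ small.

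Each record has a *type* $t\in[H]$. For Alice, let $S_t$ be the set of all points $\sum_l\zeta^lU_l$ such that:

- for $l\le t$, the point $U_l\in[n_l]^2$ lies on the line through $W_l$ with direction $a_{\sigma_1\cdots\sigma_l}$;
- for $l>t$, $U_l=W_l$.

Let $g$ be the piecewise linear function interpolating $S_t$, extended by constants. For small $\zeta$, the abscissas of $S_t$ are in lexicographic order. If two consecutive points first differ at level $l$, the slope between them tends to that of $a_{\sigma_1\cdots\sigma_l}$ as $\zeta\to0$.

In this limit, the slope increment from level $j$ is present on at most $n_1\cdots n_{j-1}$ intervals, one for each prefix $(U_1,\dots,U_{j-1})$. So the total variation of $g'$ is at most $2\sum_j2^{-j-6}+o(1)\le1/16$. Consequently $g=g_1-g_2$, where $g_1,g_2$ are convex and $\frac1{16}$-Lipschitz. Alice's loss of type $t$ is
$$f(x,y)=\tfrac34\max\{y+2g_2(x),\,-y+2g_1(x)\}.$$
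It is convex and $0.76$-Lipschitz. Its two branches agree at $w^*=(x^*,y^*)\in S_t$, so
$$f(x,y)-f(w^*)\ge\tfrac34\big(|y-y^*|-|x-x^*|/8\big).$$

Bob's losses are defined symmetrically. Each player has at least a third of the records. For any assignment of types, $F(w)-F(w^*)\ge\frac3{16}\|w-w^*\|$.

Fix $\zeta$ small enough for all these finitely many instances, and so that $\|w^*\|\le1$. Choose $\alpha$ so that any point within $\alpha$ of $w^*$ determines $W=(W_1,\dots,W_H)$. If the theorem failed, a protocol truncated at some finite time would recover $W$ with probability above $1/2$ on every instance. Let $\Pi$ be its transcript.

**Step 3: leakage at each level.** Let $\mathcal F_l$ be generated by $(\Pi,W,\varsigma_1,\dots,\varsigma_l)$. For a finite measure $Q$, define
$$A_l(Q)=\big\|Q|_{\mathcal F_l}-Q|_{\mathcal F_{l-1}}\otimes\mathrm{Unif}(\{0,1\}^2)\big\|.$$
This is a seminorm, bounded by $2\|Q\|$. Fix the types and let $Q$ be the joint law of the transcript and all the drawn variables.

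If $l$ exceeds every type, the data do not depend on $\varsigma_l$, so $A_l(Q)=0$.

If $l$ is below every type, condition on $(W_j)_{j\ne l}$, on $\varsigma_1,\dots,\varsigma_{l-1}$, and on the tile containing $W_l$. With probability at least $1/2$ this tile lies in the box. Alice's data are then determined by her input in the game and her private bits $(\sigma_j)_{j>l}$. The same holds for Bob. By Lemma III, two of the four conditional laws indexed by $\varsigma_l$ differ by more than $2\kappa$ in norm. Hence $A_l(Q)\ge\frac12\cdot\frac14\cdot2\kappa=\kappa/4$.

**Step 4: Ramsey's theorem.** Put $\rho_0=\kappa/(32n)$, so that $\delta\le\rho_0$. Choose an integer $h$ with $\ln h>1+160ne^\epsilon/\kappa$.

For an $(n+1)$-subset of $[H]$ and $i\in\{0,\dots,n\}$, use its $(i+1)$-th smallest element as the level $l$. Use the others, in increasing order, as the types of the $n$ records. Color the subset by the $n+1$ resulting values $\lfloor A_l/\rho_0\rfloor$. The number of colors is bounded independently of $H$. So for $H$ large, depending only on $n$ and $h$, there is a monochromatic set of size $n-1+h$.

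Let $p_0,\dots,p_n$ be the values of $A_l$ on one of its $(n+1)$-subsets. By Step 3, $p_0\ge\kappa/4$ and $p_n=0$. So $p_{i-1}-p_i\ge\kappa/(4n)$ for some $i$.

Give the first $i-1$ records the smallest elements of the monochromatic set, and the last $n-i$ records the largest. Let $e_1<\dots<e_h$ be the remaining elements. Let $Q_j$ be the joint law when record $i$ has type $e_j$. Then
$$A_{e_k}(Q_j)-A_{e_j}(Q_k)\ge\kappa/(4n)-2\rho_0\qquad(k<j). \tag{4}$$

**Step 5: privacy contradicts (4).** By privacy, $Q_j$ equals $\varrho_jQ_1$ plus a measure of mass at most $\delta$, where $0\le\varrho_j\le e^\epsilon$. Take expectations under $Q_1$, and set
$$G_k=\sum_\varsigma\big|Q_1(\varsigma_{e_k}=\varsigma\mid\mathcal F_{e_k-1})-\tfrac14\big|\le2,\qquad \Delta_{jk}=\mathbb E\big|\mathbb E[\varrho_j\mid\mathcal F_{e_k}]-\mathbb E[\varrho_j\mid\mathcal F_{e_k-1}]\big|.$$
For a nonnegative $\mathcal F_{e_k-1}$-measurable $\varrho$, we have $A_{e_k}(\varrho Q_1)=\mathbb E[\varrho G_k]$. The seminorm bound therefore gives
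$$\big|A_{e_k}(Q_j)-\mathbb E[\varrho_jG_k]\big|\le2\delta+2\Delta_{jk}.$$
Orthogonality of martingale increments gives $\sum_k\Delta_{jk}^2\le e^{2\epsilon}$.

Let $\Sigma=\sum_{k<j}1/(j-k)\ge h(\ln h-1)$. Hilbert's inequality states that $|\sum_{j\ne k}x_jy_k/(j-k)|\le\pi\|x\|\|y\|$. Applying it to $(\varrho_j)$ and $(G_k)$, and applying Cauchy–Schwarz to the terms $\Delta_{jk}$, we obtain from (4)
$$\Big(\frac\kappa{4n}-2\rho_0\Big)\Sigma\le\sum_{j\ne k}\frac{A_{e_k}(Q_j)}{j-k}\le2\pi he^\epsilon+4\delta\Sigma+\frac{2\pi}{\sqrt3}he^\epsilon .$$
Hence $\frac{\kappa}{16n}(\ln h-1)\le10e^\epsilon$, contrary to the choice of $h$. ∎

## Appendix E. Proof of Theorem IV

Constants may depend on $d,K,\lambda$, and we may assume $J$ is large. Put $\gamma=\lambda/20$ and $\xi=J^{-2}$. Set $\omega_d=\xi$, $\omega_j=\omega_{j+1}^{d+1}$ and $\eta=\omega_0$, so that $\ln(1/\eta)=O(\ln J)$. A *tuple* consists of $b$ independent uniform draws from one client's records, for a constant $b$ chosen below. Any fraction of tuples has sensitivity at most $b/M$.

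The protocol makes $O(\ln^2J)$ private calls. We describe it assuming that the noise in each call is below a small constant, and justify this at the end.

**Probes.** To probe $B(z,r)$, the clients release $(F_k(w)-F_k(z))/r$ with Laplace noise on a $(\lambda r/100)$-net of the ball. The noisy minimizer $z'$ then satisfies $F(z')\le\min_{B(z,r)}F+0.03\lambda r$.

If $w^*\in B(z,r)$, then $\|z'-w^*\|\le r/4$. Say that the probe *passes* if $\|z'-z\|\le r/2$. It passes whenever $\|z-w^*\|\le r/4$. If it passes, then $w^*\in B(z,r)$. Otherwise a step of length $r/2$ from $z'$ toward $w^*$ would stay in the ball and lower $F$ by at least $\lambda r/2$.

**Full balls.** The protocol runs in epochs. Each starts with $c,r$ such that $\|c-w^*\|\le r$, initially $c=0$ and $r=1$. Put $B_0=B(c,2r)$. For a loss $f$ and a ball $B$, let
$$C_f(B)=\operatorname{conv}\partial f(B)+B(0,\eta).$$
The width $h_f(v)$ of $C_f(B_0)$ in direction $v$ is a seminorm bounded by $4\|v\|$. Call $B\subseteq B_0$ *full* for $f$ if $C_f(B)$ has width at least $\frac23h_f(v)$ in every direction $v$.

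If $B$ is not full, then $C_f(B)$ misses a cap containing a homothetic copy of $C_f(B_0)$ with ratio $1/6$. Hence
$$\operatorname{vol}C_f(B)\le(1-6^{-d})\operatorname{vol}C_f(B_0). \tag{5}$$

If $B(z,\rho)$ and $B(z',\rho)$ are both full, their ranges in direction $v=z-z'$ overlap by at least $h_f(v)/3$. Monotonicity of $\partial f$ bounds this overlap by $4\rho+2\eta\|v\|$. Hence
$$h_f(z-z')\le12\rho+6\eta\|z-z'\|. \tag{6}$$

**Choosing subspaces.** We claim that each client has a subspace $U$, with orthogonal projection $P$, such that:

- (a) all but a fraction $\gamma$ of its records satisfy $h_f(v)\le O(\xi)\|v\|$ on $U^\perp$;
- (b) for all but a fraction $\gamma$ of its tuples, if $\|v\|\le2$ and $h_f(v)\le24\eta$ for every member $f$, then $\|Pv\|=O(\xi)$.

Choose $U^\perp$ of maximal dimension $j$ such that all but a fraction $j\gamma/(d+1)$ of the records are *flat*, meaning $h_f\le\omega_j\|\cdot\|$ on $U^\perp$. This gives (a), and (b) is trivial if $j=d$.

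If $j<d$, maximality shows that for each unit $u\in U$, at least a fraction $\gamma/(d+1)$ of the records are flat with $h_f(u)>\omega_{j+1}/2$. Scan a tuple and collect linear functionals as follows. Pick a unit $u\in U$ annihilated by those already collected, and wait for such a record $f$. Then add a functional $\phi$ with $|\phi|\le h_f$ and $\phi(u)=h_f(u)$.

For a large constant $b$, we obtain $\dim U$ functionals with probability at least $1-\gamma$. Their norms are at most $4$, and their determinant on $U$ is at least $(\omega_{j+1}/2)^d$ in absolute value. For $v$ as in (b), it follows that $\|Pv\|\le O(\omega_{j+1}^{-d})(24\eta+2\omega_j)=O(\xi)$. This proves the claim.

Both properties survive rounding $P$ to a $\xi$-net of projections, which has size $J^{O(1)}$. Client $k$ runs the exponential mechanism on this net, with the smaller of the two good fractions as its score. It releases a projection $P_k$ satisfying (a) and (b) with $2\gamma$ in place of $\gamma$. For a unit vector $v$,
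$$2\lambda\le\Delta F(w^*;v)\le4\max_k\|P_kv\|+O(\xi)+8\gamma .$$
Therefore, for all $v$,
$$\max_k\|P_kv\|\ge\lambda\|v\|/4. \tag{7}$$

**Voting.** Let $c_0=c$ and $r_n=2^{-n}r$. For $n=0,\dots,J-1$, draw a public, uniformly shifted cubic grid with cells of diameter $\lambda r_n/8$. Each tuple of client $k$ looks for a ball of radius $\eta r_n$, centered in $B(c_n,r_n)$, that is full for all its members. If there is one, it picks one by a fixed rule and votes for the cell containing the image of its center under $P_k$.

The client releases the leading cell unless a noisy test finds its vote share below $3/4$. All of a client's tests in an epoch form one run of AboveThreshold [2]. Let $c_{n+1}$ be a point of $B(c_n,r_n)$ whose projections lie in all the released cells. Voting ends if a test fails or no such point exists.

Let $n_*$ be the first $n<J$ at which $B(w^*,\eta r_n)$ is not full for more than a fraction $\gamma/b$ of some client's records. Set $n_*=J$ if there is none.

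Suppose $n<n_*$ and $\|c_n-w^*\|\le r_n$. By (6) and (b), at least a fraction $1-3\gamma\ge0.85$ of the tuples pick a center whose projection is within $O(\xi r_n)$ of $P_kw^*$. Except with probability $O(\xi)$ over the grid, they all vote for the cell of $P_kw^*$. Then (7) gives $\|c_{n+1}-w^*\|\le r_{n+1}$. Later steps move the center by at most $2r_{n_*}$ in total. So the last center $z$ satisfies $\|z-w^*\|\le3r_{n_*}$.

**Ending an epoch.** A probe of $B(z,12r_n)$ passes for every $n\le n_*$. Binary search over $n\in\{0,\dots,J\}$ thus finds an $n\ge n_*$ with $w^*\in B(z,12r_n)$, using $O(\ln J)$ probes. Another $O(\ln J)$ probes shrink the radius to at most $\eta r_{n_*}/3$. The next epoch's ball $B_0$ then lies in $B(w^*,\eta r_{n_*})$, which lies in the current one.

If $n_*=J$, the target accuracy has been reached. Otherwise, by (5), the mean over all records of $\ln\operatorname{vol}C_f(B_0)$ drops by a positive constant. This mean has range $O(\ln J)$, so a fixed number $O(\ln J)$ of epochs suffices.

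**Privacy and noise.** Give each probe, subspace selection and voting run a budget $\epsilon_1=\Theta(\epsilon/\ln^2J)$, and put $\delta_1=\delta/J$. In each call, the noise or loss of score is $O(\ln(J/\delta)/(\epsilon_1M))$, except with probability $\delta_1$. The hypothesis on $M$ makes this an arbitrarily small constant. The total failure probability is $O(\ln^2J)/J<0.1$.

Probes and subspace selections are $\epsilon_1$-DP. For a voting run, fix neighboring data $\mathcal D,\mathcal D'$. Consider the hybrid that tests $\mathcal D'$ but releases the leading cells of $\mathcal D$. By the privacy of AboveThreshold, its law is within a factor $e^{\epsilon_1}$ of the run on $\mathcal D$. When the noise is small, a released cell has a majority in both data sets. So the hybrid agrees with the run on $\mathcal D'$ except with probability $\delta_1$. Basic composition now gives $(\epsilon,\delta)$-DP. ∎

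## Appendix F. Proof of Theorem V

Let $P_a$ be the transcript law for parameter $a$, and $P_0$ the law when all losses are zero. Let $P_a^k$ be the law when only client $k$'s losses are set to zero. At any finite time, the rectangle property gives
$$\frac{dP_a}{dP_0}=\prod_k\frac{dP_a}{dP_a^k}\qquad P_a\text{-almost surely}. \tag{8}$$

1. Group privacy for zCDP [3] gives $\mathrm{KL}(P_a\|P_a^k)\le\rho s^2$. By (8), $\mathrm{KL}(P_a\|P_0)\le K\rho s^2$. Fano's inequality on a $3\alpha$-separated set of at least $(3\alpha)^{-d}$ points yields $\frac d2\ln\frac1{3\alpha}\le K\rho s^2+\ln2$.

2. The events $S_a=\{\hat w_t\to a\}$ are disjoint, so $P_0(S_a)=0$ for all but countably many $a$. A finite Rényi guarantee makes every $P_a$ absolutely continuous with respect to $P_0$.

3. By group privacy, each factor in (8) exceeds $L$ with $P_a$-probability at most $e^{s\epsilon}/L+se^{s\epsilon}\delta$. Hence
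$$P_a(S)\le L^KP_0(S)+Ke^{s\epsilon}(1/L+s\delta)$$
for all finite-time events $S$, and by approximation for all events. Take $S=S_a$ with $P_0(S_a)=0$, and let $L\to\infty$. This gives $\frac12\le Kse^{s\epsilon}\delta\le Ke^{2s\epsilon}\delta/\epsilon$. ∎
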